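\documentclass[12pt,letterpaper]{article}

\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{prop}{Proposition}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\adens}{\widehat{f}}
\DeclareMathOperator{\E}{E}
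\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rchol}{rchol}

\title{A direct proof of linear complexity for sparse general Vecchia approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaussian processes observed with noise can be fitted to large datasets using the sparse general Vecchia (SGV) approximation of Katzfuss and Guinness. Their main result states that the Cholesky factor needed for SGV inference is as sparse as the conditioning sets, so that the cost is linear in the data size. We prove the sparsity in a few lines, by comparing one block on the two sides of a matrix identity, and we read off the cost from the same identity. The argument uses no $d$-separation, no theorem on chordal graphs, and no Schur complements. It covers grouped variables and unobserved locations. The path criterion from which the result was originally deduced becomes a consequence, as does the complexity bound for latent Vecchia. We also include a short proof of the accuracy guarantee for SGV.
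\end{abstract}

\section{Introduction \label{sec:intro}}

Gaussian processes (GPs) with additive noise are standard models for spatial data. Exact inference requires factoring a dense covariance matrix, which is too expensive when there are many observations. Vecchia approximations \citep[e.g.,][]{Vecchia1988,Stein2004,Datta2016,Guinness2018} avoid this step by letting each variable depend on only a few of its predecessors in an ordering. If some of these predecessors are latent, they must be integrated out. This calls for the Cholesky factor $\bV$ of a posterior precision matrix, and $\bV$ can be far denser than the conditioning sets suggest.

Remedies include incomplete factorization \citep{Schafer2021,Nag2026}, hierarchical conditioning \citep{Jurek2022}, and the sparse general Vecchia (SGV) approximation of \citet{KG2021}, henceforth KG, which has also been applied to non-Gaussian data \citep{Zilber2021}. The main result of KG is their Proposition~6: under SGV, $\bV$ has no nonzero blocks beyond those indicated by the conditioning sets, and so inference scales linearly. KG prove this using directed acyclic graphs (DAGs). The sparsity can also be derived from the classical theory of elimination on chordal graphs \citep{Rose1970,Wermuth1980,Paulsen1989}.

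Here we give a proof that needs neither theory. We have $\bV\bV'=\bA\bA'+\bDelta$, where $\bA$ holds the scaled regression coefficients of the approximation and $\bDelta$ is diagonal. If $\bV$ had unwanted nonzero blocks, the rightmost one would produce a term on the left-hand side that no other term could cancel. This is the entire sparsity argument. The results themselves are due to KG, and our contribution is the shorter derivation.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:existing} describes the existing arguments. Section~\ref{sec:inference} presents the matrix identity and what it implies. Section~\ref{sec:sgv} states the results for SGV, and Section~\ref{sec:other} treats other conditioning schemes. We conclude in Section~\ref{sec:conclusions}. The proofs are collected in Appendix~\ref{app:proofs}, and they do not rely on any of the results we cite.

\section{The general Vecchia setting \label{sec:setting}}

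\subsection{Model and approximation}

Let $\by=(\by_1,\ldots,\by_\ell)$ consist of the values of a zero-mean GP at $\ell$ groups of locations, with $\by_i$ of length $r_i$, and assume that its covariance matrix is positive definite. For $i$ in a set $o\subset\{1,\ldots,\ell\}$, we observe $\bz_i=\by_i+\beps_i$. The errors $\beps_i\sim\mathcal{N}(\bzero,\tau^2\bI)$, with $\tau^2>0$, are independent of each other and of $\by$. Write $f$ for densities under this model, $\bx=(\by,\bz_o)$ for the vector of all variables, $n$ for the length of $\bx$, and $n_z$ for the length of $\bz_o$.

For each $i$, choose a set $q(i)\subset\{1,\ldots,i-1\}$ and split it into disjoint parts $q_y(i)$ and $q_z(i)$. The general Vecchia approximation of KG is
\begin{equation}
\label{eq:vecchia}
\adens(\bx)=\prod_{i=1}^\ell f(\by_i\,|\,\by_{q_y(i)},\bz_{q_z(i)\cap o})\;\prod_{i\in o}f(\bz_i\,|\,\by_i).
\end{equation}
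Standard Vecchia is the case $q_y(i)=\emptyset$, and latent Vecchia is the case $q_y(i)=q(i)$.

For a positive-definite matrix $\bM$, the reverse Cholesky factor $\rchol(\bM)$ is the unique upper-triangular matrix $\bT$ with positive diagonal such that $\bT\bT'=\bM$. We denote by $\bW$ the precision matrix of $\by$ given $\bz_o$ under $\adens$, and we set $\bV=\rchol(\bW)$. Subscripts on these matrices refer to blocks, so that $\bV_{ji}$ is $r_j\times r_i$.

\subsection{Review of the SGV rule}

The approximation \eqref{eq:vecchia} is an SGV if two indices $j<i$ appear together in a set $q_y(k)$ only when $j\in q_y(i)$. In terms of the sets $c(i)=q_y(i)\cup\{i\}$, this rule says that
\begin{equation}
\label{eq:rule}
\text{if $j<i$ and $j\notin c(i)$, then no set $c(k)$ contains both $j$ and $i$.}
\end{equation}
Indeed, \eqref{eq:rule} is automatic for $k\le i$, and it is the contrapositive of the rule for $k>i$. Borrowing the usual term for the corresponding DAGs, we call any sequence of sets $p(1),\ldots,p(\ell)$ with $i\in p(i)\subset\{1,\ldots,i\}$ \emph{perfect} if \eqref{eq:rule} holds with $p$ in place of $c$. We say that a block matrix $\bM$ \emph{has pattern $p$} if $\bM_{ji}=\bzero$ whenever $j\notin p(i)$.

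\section{Existing arguments \label{sec:existing}}

\subsection{Separation in DAGs}

KG first translate zeros of $\bV$ into conditional independences, and these into $d$-separation statements. An analysis of colliders gives a path criterion (their Proposition~3), which they check for SGV by induction on sets of descendants. The cost then follows from a cited operation count for sparse Cholesky factorization.

\subsection{Elimination on chordal graphs \label{sec:chordal}}

The closest earlier work, and the shortest alternative route we know, is the zero-fill theorem. It says that a positive-definite matrix whose graph is chordal acquires no new nonzeros when it is factored in a perfect elimination ordering \citep{Rose1970,Wermuth1980,Paulsen1989}; see \citet[Ch.~9]{Vandenberghe2015} for a modern account. Applying it to SGV takes two stages. The first determines the graph of $\bW$ and shows that reverse ordering is a perfect elimination ordering for it. The second is the proof of the theorem itself, which usually eliminates a vertex, checks that the Schur complement inherits the hypotheses, and assembles the factor recursively.

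\subsection{Related approach: Factorization of densities}

A density that factorizes over a DAG also factorizes over its moral graph, and hence over any perfect DAG whose skeleton contains that graph (\citealp[Ch.~5]{Cowell1999}; see also \citealp{vanOostrum2022}). This is the probabilistic counterpart of the two stages above. To reach the result of KG, one must still convert the factorization of the posterior density into a statement about $\bV$.

\section{Inference and sparsity \label{sec:inference}}

\subsection{Matrix representation}

The $i$th factor of the first product in \eqref{eq:vecchia} is a normal density. Denote its covariance matrix by $\bD_i$ and its mean by $\sum_{j\in q_y(i)}\bB_{ij}\by_j+\sum_{j\in q_z(i)\cap o}\bB_{ij}\bz_j$. Let $\bA$ be the matrix with pattern $c$, and $\bb$ the vector, given by
\[
\bA_{ii}=\rchol(\bD_i^{-1}),\qquad
\bA_{ji}=-\bB_{ij}'\bA_{ii}\ \text{ for } j\in q_y(i),\qquad
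\bb_i=\bA_{ii}'\sum_{j\in q_z(i)\cap o}\bB_{ij}\bz_j .
\]
Multiplying the normal densities in \eqref{eq:vecchia} gives
\begin{equation}
\label{eq:density}
\adens(\bx)=(2\pi)^{-n/2}\tau^{-n_z}|\bA|\,e^{-Q(\by)/2},\qquad
Q(\by)=\|\bA'\by-\bb\|^2+\tau^{-2}\sum_{i\in o}\|\by_i-\bz_i\|^2 .
\end{equation}
The precision matrix $\bW$ is the matrix of the quadratic part of $Q$. Hence,
\begin{equation}
\label{eq:identity}
\bV\bV'=\bW=\bA\bA'+\bDelta,
\end{equation}
where $\bDelta$ is diagonal, with $\bDelta_{ii}=\tau^{-2}\bI$ for $i\in o$ and $\bDelta_{ii}=\bzero$ otherwise. KG write the same matrix as $\bU_Y\bU_Y'$. The form \eqref{eq:identity} is familiar for purely latent conditioning \citep[e.g.,][Sect.~4.1]{Schafer2021}.

\subsection{Likelihood}

Set $\bz_i=\bzero$ for $i\notin o$, and let $\bmu$ solve $\bV\bV'\bmu=\bA\bb+\bDelta\bz$. Completing the square gives $Q(\by)=Q(\bmu)+\|\bV'(\by-\bmu)\|^2$, and so integrating \eqref{eq:density} over $\by$ yields
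\begin{equation}
\label{eq:likelihood}
\adens(\bz_o)=(2\pi\tau^2)^{-n_z/2}\,|\bA|\,|\bV|^{-1}e^{-Q(\bmu)/2}.
\end{equation}
This is the likelihood of KG in our notation. It is cheap to evaluate whenever $\bV$ is sparse and cheap to obtain.

\subsection{Sparsity and cost}

Both properties of $\bV$ can be read from \eqref{eq:identity}.

\begin{prop}
\label{prop:pattern}
Suppose that $p$ is perfect, $\bA$ has pattern $p$, $\bDelta$ is block diagonal, and $\bW=\bA\bA'+\bDelta$ is positive definite.
\begin{enumerate}
\item The factor $\bV=\rchol(\bW)$ has pattern $p$.
\item If $r_i\le r$ and $|p(i)|\le w+1$ for all $i$, where $w\ge1$, then $\bW$ and $\bV$ can be computed from $\bA$ and $\bDelta$ in $\order(\ell w^2r^3)$ time.
\end{enumerate}
\end{prop}

The proof of part~1 inspects a single block of \eqref{eq:identity} and uses \eqref{eq:rule} once. Because it examines the finished factor, there are no intermediate matrices whose sparsity or definiteness must be tracked.

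\section{Sparse general Vecchia (SGV) approximation \label{sec:sgv}}

As in KG, we assume for complexity statements that $|q(i)|\le m$ with $m\ge1$, and that the groups have sizes of a common order $r$; precisely, $r_i\le r$ and $\ell r=\order(n)$. Each evaluation of the covariance function counts as one operation. The main result of KG is then essentially the case $p=c$ of Proposition~\ref{prop:pattern}.

\begin{prop}[KG, Prop.~6]
\label{prop:main}
For every SGV and every set $o$, we have $\bV_{ji}=\bzero$ unless $j=i$ or $j\in q_y(i)$. In particular, each column of $\bV$ has at most $mr$ nonzero entries outside the diagonal block. Computing $\bV$ from $\bA$ or from $\bW$ takes $\order(nm^2r^2)$ time. Evaluating the likelihood takes $\order(nm^3r^2)$ time in total, as it does for standard Vecchia.
\end{prop}

KG refer to these $mr$ entries as off-diagonal elements. Their proof also counts off-diagonal blocks, and the distinction matters only when $r>1$.

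The reason for preferring SGV to standard Vecchia is its accuracy in terms of Kullback--Leibler (KL) divergence. We include this companion result for completeness.

\begin{prop}[KG, Prop.~4]
\label{prop:kl}
Let $\adens_1$ and $\adens_2$ be approximations of the form \eqref{eq:vecchia} with the same sets $q(i)$, whose latent parts satisfy $q_y^{(1)}(i)\supset q_y^{(2)}(i)$ for all $i$. Then,
\[
\KL\big(f(\bx)\,\|\,\adens_1(\bx)\big)\le\KL\big(f(\bx)\,\|\,\adens_2(\bx)\big).
\]
\end{prop}

Thus, the divergence for SGV lies between those for latent and standard Vecchia. The proof keeps the observation of KG that $\bz_j$ is redundant given $\by_j$. In place of their appeal to \citet[Thm.~1]{Guinness2018}, it uses the standard bound $\log t\le t-1$.

\section{Other conditioning schemes \label{sec:other}}

Nothing in this section is needed for the results above. When $c$ is not perfect, we can still apply Proposition~\ref{prop:pattern} to any perfect $p$ with $p(i)\supset c(i)$ for all $i$. Two such choices recover the other bounds of KG on the sparsity of $\bV$.

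\subsection{The path criterion}

Draw an arrow $j\to i$ whenever $j\in q_y(i)$, and let $a$ be the set of indices from which $o$ can be reached by following zero or more arrows. In the terminology of KG, $k\in a$ means that $\by_k$ has an observed descendant.

\begin{prop}[KG, Prop.~3, part 3]
\label{prop:path}
For any general Vecchia approximation and any $j<i$, we have $\bV_{ji}=\bzero$ unless $j$ and $i$ are joined by a path, with directions ignored, whose interior vertices all lie in $\{k\in a:k>i\}$.
\end{prop}

This is a version of the fill-path theorem of \citet{Rose1976}. The other two parts of KG's Proposition~3 describe the zeros of the regression coefficients and of $\bW$, which are visible in \eqref{eq:vecchia} and \eqref{eq:identity}.

\subsection{Latent Vecchia on a grid}

Taking $p$ to be a band gives the following bounds.

\begin{prop}[KG, Prop.~5]
\label{prop:latent}
Fix $d$, and let the locations be the points of $\{1,\ldots,N\}^d$ in lexicographic order, all observed, with $r_i=1$. Suppose that $q_y(i)$ indexes the $\min(m,i-1)$ nearest previous locations, where $1\le m\le N$. Then $\bV$ has $\order(n^{1-1/d}m^{1/d})$ nonzero entries per column, and it can be computed in $\order(n^{3-2/d}m^{2/d})$ time.
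\end{prop}

These are upper bounds, as in the statement of KG. We do not address when they are attained.

\section{Conclusions \label{sec:conclusions}}

The sparsity and linear cost of SGV follow directly from $\bV\bV'=\bA\bA'+\bDelta$. Relative to the original proof, this removes the passage through conditional independence, the $d$-separation theorem, the path criterion, the induction on descendants, and the cited operation count.

The saving relative to the chordal route in Section~\ref{sec:chordal} is smaller. Proposition~\ref{prop:pattern} is a form of the classical zero-fill theorem, and the block equation in its proof is the ordinary inner-product formula for a Cholesky factor, so we claim neither as new. The simplification comes from placing the two triangular matrices $\bA$ and $\bV$ in one equation. A single use of the SGV rule then disposes of the terms of both, which replaces the two stages of that route and makes Schur complements unnecessary.

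\appendix

\section{Proofs \label{app:proofs}}

\begin{proof}[Proof of Proposition \ref{prop:pattern}]
As $\bA$ and $\bV$ are block upper triangular, block $(j,i)$ of \eqref{eq:identity} reads
\begin{equation}
\label{eq:block}
\bV_{ji}\bV_{ii}'+\sum_{k>i}\bV_{jk}\bV_{ik}'=\sum_{k\ge i}\bA_{jk}\bA_{ik}'+\bDelta_{ji}.
\end{equation}

For part 1, suppose that $\bV_{ji}\ne\bzero$ for some $j\notin p(i)$, and take $i$ as large as possible. Then $j<i$, so $\bDelta_{ji}=\bzero$ and no set $p(k)$ contains both $j$ and $i$. Hence, every term of both sums vanishes: on the right because $\bA$ has pattern $p$, and on the left by the maximality of $i$. This leaves $\bV_{ji}\bV_{ii}'=\bzero$, which is impossible because $\bV_{ii}$ is invertible.

For part 2, note that the right-hand side of \eqref{eq:block} is $\bW_{ji}$, and solve \eqref{eq:block} for $i=\ell,\ldots,1$ and $j\in p(i)$. The case $j=i$ gives $\bV_{ii}$ by an $r_i\times r_i$ reverse Cholesky factorization, and each other $\bV_{ji}$ then requires a triangular solve. A product with index $k$ can be nonzero only if $j,i\in p(k)$, so each $k$ contributes $\order(w^2)$ products in total. We add or subtract these at their target blocks as soon as column $k$ is known. With sorted index lists, the targets are found in $\order(w^2)$ steps, by one pass through $p(i)$ for each $i\in p(k)$. Altogether there are $\order(\ell w^2)$ block operations, each of cost $\order(r^3)$.
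\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The matrix $\bA$ has pattern $c$, which is perfect by \eqref{eq:rule}. Proposition~\ref{prop:pattern} with $w=m$ gives the sparsity of $\bV$ and the cost $\order(\ell m^2r^3)=\order(nm^2r^2)$. Obtaining $\bA$ and $\bb$ requires $\ell$ normal regressions, each involving at most $(m+1)r$ variables. This takes $\order(\ell m^3r^3)=\order(nm^3r^2)$ time however the sets $q(i)$ are split. The remaining work in \eqref{eq:likelihood} consists of two triangular solves, sparse matrix-vector products, and two triangular determinants, which take $\order(\ell mr^2)=\order(nmr)$ time.
\end{proof}

In their proof, KG mention that the selected inverse of $\bW$ is also available in $\order(nm^2r^2)$ time. This consists of the blocks $\bS_{ij}=\bS_{ji}'$ of $\bS=\bW^{-1}$ with $j\in c(i)$, and it is given by the usual Takahashi recursion \citep[see][]{Erisman1975}. Because $\bV'\bS=\bV^{-1}$ is upper triangular, $\sum_{k\in c(i)}\bV_{ki}'\bS_{kj}$ equals $\bzero$ for $j<i$ and $\bV_{ii}^{-1}$ for $j=i$. Solve these equations for $\bS_{ij}$ in the order $i=1,\ldots,\ell$, taking $j=i$ last. By \eqref{eq:rule}, all other blocks of $\bS$ that occur are already known, and each $i$ costs $\order(m^2r^3)$.

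\begin{proof}[Proof of Proposition \ref{prop:kl}]
Let $\bu_i$ and $\bv_i$ be the vectors on which $\by_i$ conditions in $\adens_1$ and $\adens_2$, respectively. Any block of $\bv_i$ that is not in $\bu_i$ has the form $\by_j+\beps_j$ with $\by_j$ in $\bu_i$, and these $\beps_j$ are jointly independent of $(\by_i,\bu_i)$. Hence, $f(\by_i|\bu_i,\bv_i)=f(\by_i|\bu_i)$. Under $f$, the ratio $R_i=f(\by_i|\bv_i)/f(\by_i|\bu_i)$ therefore satisfies $\E(R_i|\bu_i,\bv_i)=\int f(\by_i|\bv_i)\,d\by_i=1$, and so
\[
\KL(f\|\adens_1)-\KL(f\|\adens_2)=\sum_{i=1}^\ell\E(\log R_i)\le\sum_{i=1}^\ell\E(R_i-1)=0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
If $i\in a$, then $c(i)\subset a$. Thus, the block columns of $\bA$ indexed by $a$ vanish outside the submatrix $\bA_{aa}$. Also, $\bDelta$ vanishes outside $\bDelta_{aa}$, because $o\subset a$. Replacing $\bA_{aa}$ by $\rchol(\bA_{aa}\bA_{aa}'+\bDelta_{aa})$ therefore adds exactly $\bDelta$ to $\bA\bA'$. The new matrix is upper triangular with positive diagonal, so it equals $\bV$. In particular, $\bV$ agrees with $\bA$ outside $a\times a$, where a nonzero block $(j,i)$ with $j<i$ implies an arrow $j\to i$.

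For $i\in a$, let $p(i)$ consist of $i$ and of all $j\in a$ with $j<i$ that are joined to $i$ by a path as in the statement. Then $p(i)\supset c(i)$. Suppose that $j<i<k$ and $j,i\in p(k)$. Concatenating the two paths at $k$ gives a walk from $j$ to $i$ whose interior vertices lie in $a$ and are at least $k$. Removing loops shows that $j\in p(i)$. Hence, $p$ is perfect on $a$, and $\bV_{aa}$ has pattern $p$ by Proposition~\ref{prop:pattern}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:latent}]
Let $\bs_i$ be the $i$th location, and let $t=\lceil m^{1/d}\rceil\le N$. We claim that $s_{i1}-s_{j1}\le t\sqrt d$ for all $j\in q_y(i)$. This is clear if $s_{i1}\le t$. Otherwise, the $t$ preceding layers of the grid contain a cube of $t^d\ge m$ points that differ from $\bs_i$ by at most $t$ in each coordinate. The $m$ nearest previous locations are then within distance $t\sqrt d$ of $\bs_i$, which proves the claim.

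Each layer has $N^{d-1}$ points, and $n=2N^d$. So $j\in c(i)$ implies $i-j\le w$, where $w=\lceil t\sqrt d+1\rceil N^{d-1}=\order(n^{1-1/d}m^{1/d})$. The band $p(i)=\{j\ge1:i-w\le j\le i\}$ is perfect, because two indices in the same set $p(k)$ differ by at most $w$. By Proposition~\ref{prop:pattern}, $\bV$ has at most $w+1$ nonzero entries per column and can be computed in $\order(nw^2)$ time.
\end{proof}

\end{document}
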